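\documentclass[9pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Catalysis of Minimum-Time Transitions between Thermal States of Quantum Parametric Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask whether the transition of a quantum parametric oscillator between thermal states can be accelerated by a spectator, another oscillator which must end in the state where it started. The oscillators are coupled through their positions, and all the eigenfrequencies obey the same real bounds as in the single-oscillator problem. For large expansions the answer is positive. We find the minimum time up to a bounded additive term, and attain it to this accuracy with a uniformly rotating trap. For fixed bounds, $k$ spectators are necessary and sufficient to expand $k$ oscillators at the best asymptotic rate, while coupling without spectators saves at most a bounded time. In the limit of a narrow frequency band, we obtain the best asymptotic rate for every combination of expansions.
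\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{uitzen} Brouwer, remembered for his fixed point theorem, published in 1918 a study of a particle sliding at the bottom of a rotating vase \cite{Brouwer18}. The lowest point of the vase is unstable when the angular velocity lies between the two frequencies of small oscillations. The same instability appears in rotating atom traps \cite{Guery00,Rosenbusch02}, and has been used to squeeze a quantum gas \cite{Fletcher21}. As we shall see, it also gives the asymptotic solution of a minimum-time problem in finite-time thermodynamics.

The starting point is the problem posed in \cite{Salamon09}. An oscillator in thermal equilibrium at frequency $\omega_0$ must be brought, as fast as possible, to equilibrium at a lower frequency $\omega_f$, by varying its frequency in a band $[\omega_1,\omega_2]$. The temperature then drops by the factor $\omega_0/\omega_f$. The variant where the potential may become expulsive was treated in \cite{Chen10,Stefanatos11}. For real frequencies, Stefanatos \cite{Stefanatos16} determined all the extremals, and found that those which make the wavepacket expand and contract repeatedly can be optimal. In \cite{Stefanatos17} he used them to show that, for $\omega_1=\omega_f\rightarrow0$ and $\omega_2=\omega_0$, a time of about $2.5\,\omega_2^{-1}\ln(\omega_0/\omega_f)$ is sufficient.

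These solutions concern one degree of freedom. A trapped particle has others, and they can be coupled to the first by turning the axes of the trap. It is thus natural to ask whether they can help. To keep the comparison fair, we require that all the instantaneous eigenfrequencies stay in $[\omega_1,\omega_2]$, and that the additional modes end in their initial thermal state, uncorrelated with the rest. They then retain no energy or entropy from the process. We call such modes \emph{spectators}.

In the present article we show that a spectator acts as a catalyst. In the regime $\omega_1\leq\omega_f$ of \cite{Stefanatos16}, and for $\omega_f\rightarrow0$, the minimum time is
\[
\frac{2.052\ldots}{\omega_2}\ln\frac{\omega_0}{\omega_f}+O(1)
\quad\mbox{or}\quad
\frac{\sqrt2}{\omega_2}\ln\frac{\omega_0}{\omega_f}+O(1).
\]
The first expression holds for any number of coupled oscillators when all of them have to be cooled. The second holds when at least half of them are spectators. For a fixed band and a smaller positive number of spectators, the optimal rate lies strictly between the rates of these two cases. We compute it, together with the rate for unequal expansions, in the narrow-band limit. The gain is already present at moderate frequency ratios: we give an explicit protocol which is faster than the three-switching optimum exhibited in \cite{Stefanatos16}.

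Several related results should be mentioned. Maximal growth with one degree of freedom is a classical planar control problem, see \cite{Andresen11,Agrachev23}, and we claim no novelty for that case. Rotations of an anisotropic trap without final excitation were designed in \cite{Lizuain19}. Optimal squeezing of two modes was studied in \cite{Kraus03}, with a fixed interaction and instantaneous local rotations, and catalysis of quantum gates by entanglement was found in \cite{Vidal02}. The elementary growth estimate of Lemma \ref{lem:energy}(a) is standard; it underlies, for example, the entropy bound of \cite{Paternain00}. To our knowledge, the minimum-time problem with spectators has not been considered before.

Section \ref{sec:formulation} states the problem, and Section \ref{sec:solution} contains the main results with their proofs. The explicit protocol is given in Section \ref{sec:examples}, and Section \ref{sec:conclusion} records what remains open.

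\section{Formulation of the Problem with Spectators}
\label{sec:formulation}

We consider $d$ oscillators of mass $m$, or one particle in a $d$-dimensional trap, with Hamiltonian
\begin{equation}
\hat H=\frac{\hat p^\top\hat p}{2m}+\frac{m\omega_0^2}{2}\,\hat q^\top K(t)\hat q .
\end{equation}
An admissible control is a measurable real symmetric matrix function $K(t)$ with
\begin{equation}
\label{bounds}
u_1I\leq K(t)\leq u_2I,\qquad 0\leq u_1<1\leq u_2,
\end{equation}
where $u_i=\omega_i^2/\omega_0^2$. We use units in which $m=\omega_0=1$. The Heisenberg equations are $\dot q=p$, $\dot p=-Kq$. Their fundamental matrix belongs to the symplectic group $\Sp(2d,\mathbb R)$ and satisfies
\begin{equation}
\label{system}
\dot M=A_KM,\quad M(0)=I,\quad A_K=\begin{pmatrix}0&I\\-K&0\end{pmatrix}.
\end{equation}
We say that $M(t)$ is \emph{reached} in time $t$.

For $t\leq0$ we have $K=I$, and the system is in equilibrium at temperature $\mathcal T_0$, with energy $E_0$ per oscillator. The target is the product state in which oscillator $j$ is in equilibrium at frequency $\omega_0/\gamma_j^2$ and temperature $\mathcal T_0/\gamma_j^2$. A spectator has $\gamma_j=1$. Put $r_j=\ln\gamma_j$ and
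\[
D(r)=\diag(e^{r_1},\ldots,e^{r_d},e^{-r_1},\ldots,e^{-r_d}).
\]
Both states are centered Gaussian, with covariance matrices $E_0I$ and $E_0D(2r)$. The state at time $t$ is centered Gaussian with covariance $E_0MM^\top$. We thus arrive at the following problem.

\begin{prob}
\label{prob:state}
Given $r\in\mathbb R^d$, find the infimum $T(r)$ of the times in which a matrix $M$ with $MM^\top=D(2r)$ is reached.
\end{prob}

Let $\one_k\in\mathbb R^d$ have its first $k$ entries equal to one and the others zero. The time needed to cool $k$ oscillators to $\omega_f=\omega_0/\gamma^2$, with $d-k$ spectators, is
\[
T_{k,d}(\gamma)=T(\one_k\ln\gamma).
\]
The time found in \cite{Stefanatos16} is $T_{1,1}(\gamma)$. As there, the control may jump at the initial and final times. That work assumes $0<u_1\leq\gamma^{-4}$, so that $\omega_f$ lies in the band. We do not need this assumption, and return to it in Corollary \ref{cor:cooling}. When it fails, the target may be viewed as a squeezed thermal state of the original trap.

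It is convenient to use also a more demanding problem.

\begin{prob}
\label{prob:map}
Given $r\in\mathbb R^d$, find the infimum $\Theta(r)$ of the times in which $D(r)$ is reached.
\end{prob}

\begin{rem}
A control which reaches $D(r)$ acts as the identity on the spectators, so it restores them whatever their initial state.
\end{rem}

\section{Asymptotically Optimal Solution}
\label{sec:solution}

We call a constant or a compact set \emph{uniform} if, for fixed $u_2$ and any fixed $\bar u\in(0,1)$, it can be chosen independently of $u_1\in[0,\bar u]$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the singular values. We use the Euler decomposition \cite{Arvind95}: every symplectic matrix equals $O_1D(r)O_2$, with $r_1\geq\ldots\geq r_d\geq0$ and $O_1,O_2$ orthogonal and symplectic. The standard matrix results used below can be found in \cite{Horn}.

We first show that bounded corrections take bounded time. The argument is the usual one based on recurrence \cite{Agrachev04,Genoni12}.

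\begin{lem}
\label{lem:compact}
All the elements of a compact subset of $\Sp(2d,\mathbb R)$ can be reached within a uniform time.
\end{lem}

\begin{IEEEproof}
We use only controls with $\bar uI\leq K\leq u_2I$. The corresponding $A_K$ span a space containing $A_0$ and all $L_B=\left(\begin{smallmatrix}0&0\\B&0\end{smallmatrix}\right)$ with $B$ symmetric. The brackets $[A_0,L_B]=B\oplus(-B)$, their brackets with each other, and their brackets with $A_0$ give the rest of the symplectic Lie algebra.

Let $\mathcal S$ be the semigroup of the matrices which can be reached. For constant $K>0$, the flow $e^{tA_K}$ preserves a positive definite quadratic form, so it returns arbitrarily close to $I$ at arbitrarily large times. The closure of $\mathcal S$ therefore contains $e^{tA_K}$ for all real $t$, and hence the whole connected group $\Sp(2d,\mathbb R)$.

By Krener's theorem \cite{Agrachev04}, the bracket condition implies that the set reached in time at most one contains a nonempty open set $\mathcal O$. For any $G$, the open set $G\mathcal O^{-1}$ meets $\mathcal S$. Thus the open sets $G_1\mathcal O$, $G_1\in\mathcal S$, cover the group, and finitely many of them cover the given compact set.
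\end{IEEEproof}

Two growth rates govern the problem. The first is $\rho$, given by
\begin{equation}
\label{rho}
\rho=\frac{u_2-u_1}{4\nu},\qquad \nu=\sqrt{\frac{u_1+u_2}{2}}.
\end{equation}
Note that $0<\rho\leq\nu/2$. Condition (\ref{bounds}) says that $K=\nu^2I+2\nu\rho R$, with $R$ symmetric and $\|R\|\leq1$. In the variables $x=\sqrt\nu\,q$, $y=p/\sqrt\nu$, the equations become
\begin{equation}
\label{xy}
\dot x=\nu y,\qquad \dot y=-\nu x-2\rho Rx.
\end{equation}
We denote their fundamental matrix by $\tilde M$. The change of variables commutes with $D(r)$, so Problem \ref{prob:map} is the same for $M$ and $\tilde M$.

\begin{lem}
\label{lem:energy}
(a) Every admissible control gives $\|\tilde M(t)\|\leq e^{\rho t}$.

(b) If $d/2<k\leq d$, there is $\rho'\in(0,\rho)$ such that, for every admissible control, the product of the $k$ largest singular values of $\tilde M(t)$ is at most $e^{k(\rho't+\rho)}$.
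\end{lem}

\begin{IEEEproof}
Part (a) follows from
\begin{equation}
\label{gronwall}
\frac{d}{dt}(|x|^2+|y|^2)=-4\rho\,y^\top Rx\leq2\rho(|x|^2+|y|^2),
\end{equation}
where equality requires $|x|=|y|$.

The product in (b) is the norm of the $k$th exterior power, so it is submultiplicative. The control set is compact and convex, so the matrices $\tilde M(1)$ form a compact set by Filippov's theorem \cite{Agrachev04}. It is therefore enough to show that the product cannot equal $e^{k\rho}$ at $t=1$.

Suppose that it does. By (a), the symplectic matrix $\tilde M(1)^\top\tilde M(1)$ acts as $e^{2\rho}I$ on a $k$-dimensional subspace $V$. Since $\rho>0$, the symplectic form vanishes on $V$. Along a solution starting in $V$, equality holds almost everywhere in (\ref{gronwall}), and thus
\[
|x(t)|^2=|y(t)|^2=e^{2\rho t}|x(0)|^2,\quad 0\leq t\leq1.
\]
Differentiation at $t=0$ gives $\nu x^\top y=\rho|x|^2$ on $V$. Let the $d\times k$ matrices $X,Y$ contain the components of an orthonormal basis of $V$. Then $X^\top Y$ is symmetric, and polarization gives
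\[
X^\top X=Y^\top Y=\tfrac12I,\qquad X^\top Y=\frac{\rho}{2\nu}I.
\]
As $\rho<\nu$, the $2k$ columns of $X$ and $Y$ have a nonsingular Gram matrix. This is impossible in $\mathbb R^d$ when $2k>d$.
\end{IEEEproof}

We next show that the rate $\rho$ is attained with two modes, and that only one of them is stretched.

\begin{mydef}
For $d=2$, let $\mathcal R_\theta$ be the rotation by the angle $\theta$, and let $K_\theta=\mathcal R_\theta\diag(u_1,u_2)\mathcal R_{-\theta}$.
\end{mydef}

\begin{lem}[\textrm{Rotating trap}]
\label{lem:rotation}
Let $d=2$ and $K(t)=K_{\Omega t}$, with $\Omega=\sqrt{\nu^2-\rho^2}$. Then $M(t)=G_1(t)D(\rho t,0)G_2$ for all $t\geq0$, where $G_1(t)$ and $G_2$ lie in a uniform compact subset of $\Sp(4,\mathbb R)$.
\end{lem}

\begin{IEEEproof}
Refer both $x$ and $y$ to the rotating axes. Equations (\ref{xy}) then have the constant Hamiltonian
\[
H=\frac\nu2(|x|^2+|y|^2)+\rho(x_2^2-x_1^2)-\Omega(x_1y_2-x_2y_1).
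\]
Write $\rho=\nu\cos2\beta$, $\Omega=\nu\sin2\beta$, and make the orthogonal symplectic substitution
\begin{align*}
x_1&=\xi_1\cos\beta-\eta_2\sin\beta,& y_1&=\eta_1\cos\beta+\xi_2\sin\beta,\\
x_2&=\xi_2\cos\beta-\eta_1\sin\beta,& y_2&=\eta_2\cos\beta+\xi_1\sin\beta.
\end{align*}
The only mixed term is $\xi_1\eta_2-\xi_2\eta_1$, with coefficient $\rho\sin2\beta-\Omega\cos2\beta=0$. What remains is
\[
H=\frac\rho2(\eta_1^2-\xi_1^2)+\left(\nu+\frac\rho2\right)\xi_2^2+\left(\nu-\frac\rho2\right)\eta_2^2 .
\]
The flow multiplies $\xi_1\pm\eta_1$ by $e^{\pm\rho t}$. In the $(\xi_2,\eta_2)$-plane it is uniformly bounded, because $\rho\leq\nu/2$. This bounded part and the changes of variables make up $G_1(t)$ and $G_2$.
\end{IEEEproof}

The second rate belongs to a single oscillator. For $z>0$ put
\begin{gather*}
T_X(z)=\int_z^\infty\frac{dv}{v^2+u_1},\qquad T_Y(z)=\int_{-\infty}^z\frac{dv}{v^2+u_2},\\
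\Psi(z)=\frac12\ln\frac{z^2+u_2}{z^2+u_1}-z\,[T_X(z)+T_Y(z)].
\end{gather*}
Here $T_X,T_Y$ are the inter-switching times of \cite{Stefanatos16}, with $s=z^2$. We have $\Psi'=-(T_X+T_Y)<0$, while $\Psi$ is positive near zero and negative for large $z$. We define $\sigma>0$ by
\begin{equation}
\label{sigma}
\Psi(\sigma)=0 .
\end{equation}
By the implicit function theorem, $\sigma$ depends smoothly on $u_1\in[0,1)$.

\begin{lem}
\label{lem:scalar}
Let $d=1$, and let $K$ take periodically the value $u_1$ for time $T_X(\sigma)$ and the value $u_2$ for time $T_Y(\sigma)$. Then $M(t)=G_1(t)D(\sigma t)G_2$ for all $t\geq0$, where $G_1(t)$ and $G_2$ lie in a uniform compact subset of $\Sp(2,\mathbb R)$.
\end{lem}

\begin{IEEEproof}
Start from $(q,p)=(0,1)$. The slope $v=p/q$ obeys $\dot v=-v^2-K$. It falls from $+\infty$ to $\sigma$ on the first segment, and from $\sigma$ to $-\infty$ on the second. Since $p^2+Kq^2$ is constant on each segment, at the end of the period $\tau=T_X+T_Y$ we have
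\[
q=0,\qquad p=-\sqrt{\frac{\sigma^2+u_2}{\sigma^2+u_1}}=-e^{\sigma\tau}.
\]
Thus $M(\tau)$ is triangular with distinct eigenvalues, and equals $-GD(\sigma\tau)G^{-1}$ for a symplectic $G$ depending continuously on $u_1$. For $t=n\tau+t'$ with $0\leq t'<\tau$, take $G_1=(-1)^nM(t')GD(-\sigma t')$ and $G_2=G^{-1}$.
\end{IEEEproof}

Coupling can raise the growth rate of one mode from $\sigma$ to $\rho$. The next lemma shows that it cannot raise the average over all the modes.

\begin{lem}[\textrm{Total expansion}]
\label{lem:volume}
There is a uniform constant $C$, independent of $d$, such that for every admissible control the product of the $d$ largest singular values of $M(T)$ is at most $e^{d(\sigma T+C)}$.
\end{lem}

\begin{IEEEproof}
Define a $C^1$ function $g$ by $g(0)=0$ and
\[
g'(v)=\frac{v-\sigma}{v^2+u_1}\quad(v\geq\sigma),\qquad g'(v)=\frac{v-\sigma}{v^2+u_2}\quad(v\leq\sigma).
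\]
Considering the two signs of $v-\sigma$, we see that
\begin{equation}
\label{calibration}
v-g'(v)(v^2+u)\leq\sigma,\qquad v\in\mathbb R,\ u\in[u_1,u_2].
\end{equation}
Let $f(v)=g(v)-\frac12\ln(1+v^2)$. Then $f'(v)=O(v^{-2})$, and $\int|f'|$ is bounded by a uniform constant $C$. Moreover,
\[
f(+\infty)-f(-\infty)=\lim_{L\to\infty}[g(L)-g(-L)]=\Psi(\sigma)=0 .
\]
Hence $f(v)=\phi\big((1+iv)/(1-iv)\big)$, where $\phi$ is continuous on the whole unit circle and has oscillation at most $C$.

Write $M(T)=O_1D(r)O_2$, and let $Q(t),P(t)$ be the upper and lower blocks of the first $d$ columns of $M(t)O_2^{-1}$. Since $Q^\top P$ is symmetric, we have
\[
(Q\pm iP)^*(Q\pm iP)=Q^\top Q+P^\top P>0,
\]
and $U=(Q+iP)(Q-iP)^{-1}$ is unitary. The function
\[
F(t)=\tfrac12\ln\det(Q^\top Q+P^\top P)+\tr\phi(U)
\]
is continuous and satisfies $F(T)-F(0)\geq\sum_jr_j-dC$.

Where $Q$ is invertible, $S=PQ^{-1}$ is symmetric, $\dot S=-S^2-K$, and $F=\ln|\det Q|+\tr g(S)$. There $F$ is locally Lipschitz, and almost everywhere
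\[
\dot F=\tr\left[S-g'(S)(S^2+K)\right].
\]
Evaluate the trace in an orthonormal eigenbasis of $S$. The diagonal entries of $K$ in this basis lie in $[u_1,u_2]$, so (\ref{calibration}) gives $\dot F\leq d\sigma$.

It remains to check that $\det Q$ has finitely many zeros in $[0,T]$. Otherwise $Q(t_n)v_n=0$ for some $t_n\to t_0$, $t_n\neq t_0$, and unit vectors $v_n\to v$. Then $Q(t_0)v=0$, so $w=P(t_0)v\neq0$, and the symmetry of $Q^\top P$ gives $w^\top Q(t_0)=0$. Consequently
\[
0=w^\top\frac{Q(t_n)-Q(t_0)}{t_n-t_0}v_n\rightarrow|w|^2,
\]
a contradiction. We conclude that $F(T)-F(0)\leq d\sigma T$.
\end{IEEEproof}

For large expansions, the minimum time is described by a norm. The reduction to diagonal matrices is in the spirit of \cite{Khaneja01}, and the unit ball is a continuous-time version of the joint spectrum of \cite{Breuillard21}.

\begin{prop}
\label{prop:norm}
For fixed $u_1,u_2,d$, the limit
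\[
N(r)=\lim_{L\to\infty}\frac{T(Lr)}{L}=\lim_{L\to\infty}\frac{\Theta(Lr)}{L}
\]
exists. It is a norm, invariant under permutations and sign changes of the coordinates. If a matrix whose eigenvalues have moduli $e^{\pm r_j}$ is reached in time $\tau$, then $N(r)\leq\tau$.
\end{prop}

\begin{IEEEproof}
If $MM^\top=D(2r)$, then $M=D(r)O$ with $O$ orthogonal and symplectic. Lemma \ref{lem:compact} therefore gives $T\leq\Theta\leq T+O(1)$. The function $\Theta$ is locally bounded and, by concatenation of controls, subadditive. By Fekete's lemma the limit exists and $N\leq\Theta$. It is subadditive and positively homogeneous. Permutations and sign changes correspond to conjugations of $D(r)$ by orthogonal symplectic matrices, so they change $\Theta$ by a bounded amount. Lemma \ref{lem:energy}(a) gives $N(r)\geq\max_j|r_j|/\rho$.

For the last assertion we may take $r_1\geq\ldots\geq r_d\geq0$. Let $D(r^{(n)})$ be the diagonal Euler factor of the $n$th power of the matrix. Gelfand's spectral radius formula, applied to the exterior powers, gives $r^{(n)}/n\to r$. By Lemma \ref{lem:compact}, $N(r^{(n)})\leq n\tau+O(1)$. Divide by $n$ and pass to the limit.
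\end{IEEEproof}

We can now state the first main result. We write $N_{k,d}=N(\one_k)$ for the limit of $T_{k,d}(\gamma)/\ln\gamma$.

\begin{theorem}
\label{th:main}
Let $0\leq u_1<1\leq u_2$ and $1\leq k\leq d$, and let $\rho,\sigma$ be given by (\ref{rho}), (\ref{sigma}). Then $\sigma<\rho$. There is a uniform constant $C$, independent of $k$, $d$ and $\gamma\geq1$, such that
\begin{align}
\left|T_{k,d}(\gamma)-\frac{\ln\gamma}{\rho}\right|&\leq C\qquad\mbox{if }2k\leq d,\label{catalytic}\\
\left|T_{d,d}(\gamma)-\frac{\ln\gamma}{\sigma}\right|&\leq C.\label{collective}
\end{align}
In the remaining case $d/2<k<d$,
\begin{equation}
\label{between}
\frac1\rho<N_{k,d}\leq\frac{k}{(d-k)\rho+(2k-d)\sigma}<\frac1\sigma .
\end{equation}
\end{theorem}

\begin{IEEEproof}
A matrix solving Problem \ref{prob:state} in time $T$ has norm $\gamma$. Lemma \ref{lem:energy}(a) gives $\gamma\leq\max(\nu,1/\nu)e^{\rho T}$, which is the lower bound in (\ref{catalytic}). For the upper bound, first let $d=2$ and $t=\ln\gamma/\rho$. Reach $G_2^{-1}$, apply the rotation of Lemma \ref{lem:rotation} for time $t$, and then apply a control which reaches $G_1(t)^{-1}$. The result is $D(\ln\gamma,0)$, and by Lemma \ref{lem:compact} the two corrections take a uniform time. For general $d\geq2k$, apply this control simultaneously to the pairs $(j,k+j)$, $j\leq k$, and hold the unused oscillators at stiffness one.

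The lower bound in (\ref{collective}) is Lemma \ref{lem:volume}. For the upper bound, correct the control of Lemma \ref{lem:scalar} in the same way, and apply it to each oscillator.

If $2k>d$, Lemma \ref{lem:energy}(b) gives $\ln\gamma\leq\rho'\Theta(\one_k\ln\gamma)+\rho$. Thus $N_{k,d}\geq1/\rho'>1/\rho$. For $k=d=1$ this proves $\sigma<\rho$, which also gives the last inequality in (\ref{between}).

Finally, apply Lemma \ref{lem:rotation} to the pairs $(j,k+j)$, $j\leq d-k$, and Lemma \ref{lem:scalar} to the other $2k-d$ oscillators. By Lemma \ref{lem:compact} we get $N(r)\leq1$ for the vector $r$ with $d-k$ entries $\rho$, followed by $2k-d$ entries $\sigma$ and $d-k$ zeros. The average of $r$ over the permutations of its first $k$ entries is $k^{-1}[(d-k)\rho+(2k-d)\sigma]\one_k$, and it also has norm at most one. This is the middle inequality in (\ref{between}).
\end{IEEEproof}

\begin{cor}
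\label{cor:cooling}
Fix $u_2\geq1$, and let $\gamma^2=\omega_0/\omega_f\to\infty$ with $0\leq u_1\leq\gamma^{-4}$. Then
\begin{align*}
\sqrt{u_2}\,T_{k,d}&=\sqrt2\,\ln(\omega_0/\omega_f)+O(1)\qquad\mbox{if }2k\leq d,\\
\sqrt{u_2}\,T_{d,d}&=\frac a2\ln(\omega_0/\omega_f)+O(1),
\end{align*}
where $a=4.1045\ldots$ is the positive root of
\[
a\ln(1+a^2)=2(a+\pi-\tan^{-1}a).
\]
\end{cor}

\begin{IEEEproof}
At $u_1=0$ we have $\rho=\sqrt{u_2/8}$ and $\sigma=\sqrt{u_2}/a$. Both rates are smooth in $u_1$, the product $u_1\ln\gamma$ is bounded, and $C$ is uniform.
\end{IEEEproof}

\begin{rem}
Lemma \ref{lem:volume} applies also to the Jacobi equation of a closed smooth Riemannian $n$-manifold with sectional curvatures in $[0,1]$. By Przytycki's inequality, as stated in \cite[Sec.~3]{Paternain00}, the topological entropy of the geodesic flow is at most the exponential growth rate of the mean product of the $n-1$ largest singular values. It is thus at most $(n-1)/a<0.244(n-1)$. This improves the bound $(n-1-\min\mathrm{Ric})/2$ of \cite{Paternain00} for such manifolds when $\min\mathrm{Ric}\leq(n-1)/2$.
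\end{rem}

We now determine the whole norm $N$ in the limit of a narrow band. Let $\langle\cdot\rangle$ denote the average over $z$ on the unit circle.

\begin{mydef}
For $c_1\geq\ldots\geq c_d\geq0$, let
\begin{equation}
\label{h}
h(c)=\frac12\sum_{j=1}^d\big\langle|c_j+z\,c_{d+1-j}|\big\rangle .
\end{equation}
We extend $h$ to $\mathbb R^d$ by invariance under permutations and sign changes. For a complex square matrix $W$, let
\[
\Lambda(W)=\tfrac12\big\langle\|zW-\bar zW^*\|_1\big\rangle .
\]
\end{mydef}

Each term of (\ref{h}) is a complete elliptic integral, and the largest entry of $c$ is paired with the smallest. For symmetric $W$ we have $\Lambda(W)=\langle\|\im(zW)\|_1\rangle$, with the imaginary part taken entrywise.

The following inequality is a matrix analogue of the dimerization of a Peierls chain \cite{Kennedy87}. Its proof borrows the idea of reflection from \cite{Lieb95}, and the integral formula of Coulson \cite{Coulson40}. Related rearrangement inequalities are studied in \cite{Carlen04}.

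\begin{lem}[\textrm{Pairing inequality}]
\label{lem:pairing}
If a complex $d\times d$ matrix $W$ has singular values $c_1\geq\ldots\geq c_d$, then $\Lambda(W)\leq h(c)$. For each such $c$, equality holds for some symmetric $W$.
\end{lem}

\begin{IEEEproof}
By continuity we may assume that $W$ is invertible. Write $W=VB=AV$, with $V$ unitary and $A,B$ positive definite. Both $A$ and $B$ have eigenvalues $c_j$. We first prove
\begin{equation}
\label{reflection}
\Lambda(W)\leq\tfrac12\Lambda(W'),\qquad W'=\begin{pmatrix}0&A\\B&0\end{pmatrix}.
\end{equation}
For $t>0$, let $\ell_t(W)=\langle\ln|\det(tI+zW-\bar zW^*)|\rangle$. The matrix $zW-\bar zW^*$ is anti-Hermitian, and $\int_0^\infty\ln(1+\lambda^2/t^2)\,dt=\pi|\lambda|$ for real $\lambda$. Therefore
\begin{equation}
\label{coulson}
\pi\Lambda(W)=\int_0^\infty[\ell_t(W)-d\ln t]\,dt .
\end{equation}
Introduce the matrices
\[
\mathcal D_W=W^{-1}\oplus W^*,\quad \mathcal J=\begin{pmatrix}-tI&I\\I&0\end{pmatrix},\quad \mathcal M_W=\mathcal D_W\mathcal J,
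\]
and let $\mathfrak m(G)$ be the sum of $\max(0,\ln|\lambda|)$ over the eigenvalues $\lambda$ of $G$. Since
\[
\det(z^2W+tzI-W^*)=\det W\,\det(zI-\mathcal M_W),
\]
Jensen's formula gives
\begin{equation}
\label{jensen}
\ell_t(W)=\ln|\det W|+\mathfrak m(\mathcal M_W).
\end{equation}
Now $\mathcal M_W$ is similar to $G=\mathcal D_B^{1/2}(V^*\oplus V^*)\mathcal J\mathcal D_B^{1/2}$. Using $A=VBV^*$, we find that
\[
G^*G=\mathcal D_B^{1/2}\mathcal J\mathcal D_A\mathcal J\mathcal D_B^{1/2},
\]
which is similar to $\mathcal M_B\mathcal M_A$. By Weyl's inequalities, the product of the $j$ largest eigenvalue moduli of $G$ is at most the product of its $j$ largest singular values. Hence
\[
\mathfrak m(\mathcal M_W)\leq\tfrac12\mathfrak m(\mathcal M_B\mathcal M_A)=\tfrac12\mathfrak m(\mathcal M_{W'}).
\]
The last equality holds because a permutation of the blocks turns $\mathcal M_{W'}$ into $\left(\begin{smallmatrix}0&\mathcal M_B\\\mathcal M_A&0\end{smallmatrix}\right)$. As $|\det W'|=|\det W|^2$, (\ref{jensen}) gives $\ell_t(W)\leq\ell_t(W')/2$. Then (\ref{coulson}), used in dimensions $d$ and $2d$, proves (\ref{reflection}).

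We next estimate $\Lambda(W')=\langle\|zA-\bar zB\|_1\rangle$. Fix $z$, and choose a unitary $U$ with $\|zA-\bar zB\|_1=\tr U(zA-\bar zB)$. In an orthonormal eigenbasis of $U$,
\[
\|zA-\bar zB\|_1\leq\sum_j|zA_{jj}-\bar zB_{jj}| .
\]
The right side is convex in the two diagonals. By Schur's theorem, each diagonal is a convex combination of permutations of $c$. The sum is therefore at most the maximum of $\sum_j|zc_j-\bar zc_{\pi(j)}|$ over the permutations $\pi$. For $a,b>0$ and $z^2\neq\pm1$,
\[
\frac{\partial^2}{\partial a\,\partial b}|za-\bar zb|=-\frac{ab\,(\im z^2)^2}{|za-\bar zb|^3}\leq0 .
\]
Thus, if $i<j$ and $\pi(i)<\pi(j)$, exchanging these two values does not decrease the sum. The maximum is attained at $\pi(j)=d+1-j$. Averaging over $z$ gives $\Lambda(W')\leq2h(c)$, as required.

For equality, let $e=(1,i)^\top/\sqrt2$, and assign to each pair $(a,b)=(c_j,c_{d+1-j})$, $j\leq d/2$, the symmetric block $W_j=a\,ee^\top+b\,\bar e\bar e^\top$. Its singular values are $a,b$. Both singular values of $zW_j-\bar zW_j^*$ equal $|za-\bar zb|$, so $\Lambda(W_j)=\langle|a+zb|\rangle$. For odd $d$, add the $1\times1$ block $c_{(d+1)/2}$, which contributes the middle term of (\ref{h}). The direct sum has $\Lambda=h(c)$.
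\end{IEEEproof}

\begin{theorem}
\label{th:narrow}
Fix $d$, and let $u_1/u_2\to1$ subject to (\ref{bounds}). Then, for every $r\in\mathbb R^d$,
\begin{equation}
\label{narrow}
\rho N(r)\rightarrow\max_{c\neq0}\frac{c^\top r}{h(c)} .
\end{equation}
In particular $\sigma/\rho\to2/\pi$ and, for $d/2\leq k\leq d$,
\begin{equation}
\label{narrowk}
\rho N_{k,d}\rightarrow\frac{k}{d-k+\frac2\pi(2k-d)},
\end{equation}
so the ratio of the two middle terms of (\ref{between}) tends to one.
\end{theorem}

\begin{IEEEproof}
Put $\epsilon=\rho/\nu\to0$, and let $h_\epsilon$ be the norm dual to $\rho N$. We show that $h_\epsilon(c)\to h(c)$. By symmetry we may fix $c_1\geq\ldots\geq c_d\geq0$. The $O(\epsilon)$ terms below may depend on $c$ and $d$, but not on the control.

Consider a control which reaches $D(r)$ in time $T$. Apply the Gram--Schmidt process to the first $d$ columns of $\tilde M(t)$. This gives orthonormal vectors $(x_j,y_j)$, and a triangular factor with positive diagonal entries $g_j$. We have $g_j(0)=1$, $g_j(T)=e^{r_j}$ and, from (\ref{xy}),
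\[
\dot g_j/g_j=-2\rho\,y_j^\top Rx_j .
\]
The symplectic form vanishes on the span of these vectors, so the matrix $U$ with columns $x_j+iy_j$ is unitary. Thus $W=U\diag(c)U^\top$ is symmetric with singular values $c$, and
\begin{equation}
\label{flag}
\frac d{dt}\sum_jc_j\ln g_j=-\rho\tr(R\im W)\leq\rho\|\im W\|_1 .
\end{equation}
On an interval $[t_0,t_0+\pi/\nu]$, the flow of (\ref{xy}) differs by $O(\epsilon)$ from the multiplication of $x+iy$ by $e^{-i\nu(t-t_0)}$. The Gram--Schmidt process is Lipschitz near orthonormal frames, so
\[
W(t)=e^{-2i\nu(t-t_0)}W(t_0)+O(\epsilon).
\]
By Lemma \ref{lem:pairing}, the mean of $\|\im W\|_1$ over the interval is at most $h(c)+O(\epsilon)$. Integration of (\ref{flag}) gives
\[
c^\top r\leq\rho\,(T+\pi/\nu)\,[h(c)+O(\epsilon)] .
\]
Replacing $r$ by $Lr$ and letting $L\to\infty$, we obtain $h_\epsilon(c)\leq h(c)+O(\epsilon)$.

For the opposite inequality, take a constant symmetric $W$ with singular values $c$ and $\Lambda(W)=h(c)$. Use the control
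\[
R=\operatorname{sgn}\im(zW),\qquad z=e^{2i\nu t},
\]
where the sign is a matrix function and $\operatorname{sgn}0=0$. It is admissible, and $\langle R\rangle=0$ because it is odd in $z$. The vector $b=e^{i\nu t}(x+iy)$ obeys $\dot b=-i\rho R(b+z\bar b)$. Hence
\[
-\tilde M(\pi/\nu)=I+\pi\epsilon\mathcal Z+O(\epsilon^2),
\]
where $\mathcal Z$ is the real-linear map $b\mapsto Z\bar b$, with $Z=-i\langle zR\rangle$. Since $Z$ is symmetric, Takagi's factorization shows that $\mathcal Z$ has eigenvalues $\pm\zeta_j$, where $\zeta_1\geq\ldots\geq\zeta_d$ are the singular values of $Z$. By the continuity of eigenvalues, those of $\tilde M(\pi/\nu)$ have moduli $\exp(\pm\pi\epsilon\zeta_j^\epsilon)$, with $\zeta^\epsilon\to\zeta$. Proposition \ref{prop:norm} gives $\rho N(\zeta^\epsilon)\leq1$. Using von Neumann's trace inequality, we find
\[
\liminf h_\epsilon(c)\geq c^\top\zeta\geq\operatorname{Re}\tr(WZ)=\langle\tr R\im(zW)\rangle=h(c).
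\]

The norms $h_\epsilon$ thus converge pointwise, and by convexity uniformly on the unit sphere. Their limit $h$ is positive there, so it is a norm and the dual norms converge. This proves (\ref{narrow}).

For $r=\one_k$, average $c$ over the permutations of the first $k$ entries and the sign changes of the others. This preserves $c^\top r$ and does not increase $h(c)$, so the maximum in (\ref{narrow}) is $k/h(\one_k)$. Since $\langle|1+z|\rangle=4/\pi$, we get (\ref{narrowk}). The case $k=d$, together with (\ref{collective}), gives $\sigma/\rho\to2/\pi$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

According to Corollary \ref{cor:cooling}, one spectator shortens a deep cooling by about $31\%$. The main part of the process needs no switchings: the trap keeps the frequencies $\omega_1\approx0$ and $\omega_2$, and turns with angular velocity close to $\sqrt{3/8}\,\omega_2$. In a narrow band, the asymptotic saving tends to $1-2/\pi\approx36\%$.

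The corrections supplied by Lemma \ref{lem:compact} are not explicit, so we also construct a complete protocol. We take $\gamma=8$, $u_1=0.0002$, $u_2=1$. These are the values for which \cite{Stefanatos16} exhibits its three-switching optimum, with $T_{1,1}=7.3863$. Put $w=\sqrt{u_1}$ and
\begin{align*}
C_0&=\cos(w\pi/2),& S_0&=\sin(w\pi/2)/w,\\
C_1&=\cos(w\tau),& S_1&=\sin(w\tau)/w.
\end{align*}
Choose $\alpha$ and $\tau$ such that
\begin{equation}
\label{design}
\tan^2\alpha=\frac{2}{(1+u_1)S_0},\qquad \cot\tau=-C_0-\frac{S_0C_1}{S_1}.
\end{equation}
Numerically, $\alpha=0.8456$ and $\tau=2.5850$. We apply $K_{-\alpha}$, $K_0$, $K_\alpha$ for the times $\tau$, $\pi/2$, $\tau$, respectively.

To analyze this sequence, place $t=0$ at its midpoint. Then $K(-t)=\Sigma K(t)\Sigma$, with $\Sigma=\diag(1,-1)$. We call a solution even or odd if $q(-t)=\pm\Sigma q(t)$. Let $\kappa=S_0\sin\tau/S_1$ and define, in the principal axes of $K_\alpha$, the orthogonal vectors
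\[
n=(-\kappa\tan\alpha,1),\qquad n'=(1,\kappa\tan\alpha).
\]
Take the two solutions with final data $(q,p)=(n,\pm n)$, and integrate backward through the last step. Using (\ref{design}), we find at $t=\pi/4$, in the fixed axes,
\begin{gather*}
(q_1,p_1)=\sin\alpha\sin\tau\,(C_0\pm S_0\pm1,\ \pm C_0-u_1S_0-1),\\
p_2=\pm q_2 .
\end{gather*}
During the middle step, $q_1$ is therefore proportional to $\varphi(t)\pm\varphi(-t)$, where $\ddot\varphi=-u_1\varphi$ and $(\varphi,\dot\varphi)=(1,\pm1)$ at $t=-\pi/4$. Also, $q_2$ is proportional to $\sin t$ for the upper sign and to $\cos t$ for the lower. The two solutions are thus even and odd, and their initial data are $(\pm\Sigma n,-\Sigma n)$. It follows that the mode along $\Sigma n$ is carried to the mode along $n$ by a rotation of its phase plane. Since the initial state is isotropic, the mode along $n$ ends exactly in the initial thermal state, uncorrelated with the other mode. It is the spectator.

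The symplectic complement of these two solutions carries the mode along $\Sigma n'$ to the mode along $n'$. The time reversal symmetry preserves this complement and changes the sign of the symplectic form, so the complement contains one even and one odd solution. For their final data $(n',\mu_\pm n')$, the condition $p_2=\pm q_2$ at $t=\pi/4$ gives
\[
\mu_\pm=\frac{\pm(C_1+\kappa\cos\tau)-u_1S_1-\kappa\sin\tau}{C_1+\kappa\cos\tau\pm(S_1+\kappa\sin\tau)},
\]
that is, $\mu_+=0.1599$ and $\mu_-=0.4424$. The matrix of this mode sends $\pm(1,-\mu_\pm)$ to $(1,\mu_\pm)$, so it equals
\[
\frac1{\mu_--\mu_+}\begin{pmatrix}\mu_++\mu_-&2\\2\mu_+\mu_-&\mu_++\mu_-\end{pmatrix}\approx\begin{pmatrix}2.132&7.080\\0.501&2.132\end{pmatrix}.
\]
In the phase plane of \cite{Stefanatos16}, whose coordinates are the relative width of the wavepacket and its velocity, we have arrived at $(7.394,2.186)$ in time $2\tau+\pi/2=6.741$.

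We finish by holding the spectator at stiffness one, while the mode along $n'$ is given stiffness $u_1$ for time $0.138$ and then $u_2$ for time $0.277$. This brings it to $(8,0)$. A fixed rotation of the whole protocol, which does not affect the initial state, aligns $n'$ with the first axis. The total duration gives
\[
T_{1,2}(8)<7.16<7.3863=T_{1,1}(8).
\]
We do not claim that this protocol is optimal for two modes.

\section{Conclusion}
\label{sec:conclusion}

In this paper we showed that a mode which is returned to its initial state shortens sufficiently large transitions between thermal states of the quantum parametric oscillator, without widening the frequency band. With at least one spectator per cooled mode, and also with no spectators, we found the minimum time up to a bounded term. Two questions remain open. One is the exact optimal control at finite $\gamma$ in the presence of a spectator. The other is whether the middle inequality in (\ref{between}) is an equality for every band; we have proved this only in the narrow-band limit.

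\end{document}
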